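# Policy-Gradient Algorithms Can Blow Up in Finite Time in Almost Every Linear Quadratic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that policy-gradient fails to converge globally in almost every general-sum linear quadratic game with at least three states. Earlier work found that it avoids a Nash equilibrium in up to 25% of sampled games, and gave examples in which it destabilizes the system. We show that, for any number $N\ge2$ of players and any input dimensions, every game outside an algebraic hypersurface has an open set of stabilizing policies from which the policy-gradient flow loses stability in finite time. With Brownian gradient noise of any intensity, the total cost then diverges almost surely from every initial policy. Natural policy-gradient is known never to lose stability at a finite gain. We show that in almost every two-player game with at least two states it instead drives the gains to infinity in finite time, again from an open set. Both dimension thresholds are sharp.

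## 1. Introduction

In the linear quadratic regulator (LQR) problem, policy-gradient with small steps converges to the optimum from every stabilizing policy, and all intermediate policies are stabilizing (Fazel et al., 2018; Bu et al., 2019). Linear quadratic (LQ) games are the standard test of whether such guarantees survive when several agents learn at once. Under additional hypotheses, convergence is known for zero-sum games (Zhang et al., 2019) and for finite-horizon games with enough noise (Hambly et al., 2023).

For general-sum infinite-horizon games, Mazumdar et al. (2019) showed that a Nash equilibrium can be a saddle point of the learning dynamics. Their random search over two-state games found this in up to a quarter of the instances, and they suggested that failures of policy-gradient are common. This paper determines how common they are when failure means the absence of global convergence.

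The closest later work is that of Thömmes et al. (2026). They give a sufficient condition for the policy-gradient flow to lose closed-loop stability in finite time, together with examples that satisfy it. They also prove that natural and quasi-Newton policy-gradient never lose stability at a finite gain. Loss of stability has also been exhibited in zero-sum adversarial learning (Zhang et al., 2020) and in single-agent problems with unexcited modes (Liu, 2026). These results leave open whether the phenomenon needs special structure or strong conflict, and whether the natural gradient keeps the costs finite.

**Contributions.** All cost matrices and the initial state covariance are positive definite throughout.

- With state dimension $m\ge3$, almost every game has an open set of stabilizing policies from which policy-gradient destabilizes the system in finite time (Theorem 8). Smaller steps do not prevent this. With gradient noise, the total cost diverges almost surely from every initialization, even one at an attracting equilibrium (Corollary 6).
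- With $m\ge2$, almost every two-player game has an open set of stabilizing policies from which natural policy-gradient sends both gains and both costs to infinity in finite time (Theorem 11).
- Neither bound on $m$ can be lowered (Proposition 3).

Our stability criterion, Theorem 5, serves the same purpose as the condition of Thömmes et al., and we claim no priority for criteria of this kind. We prove a version that tolerates discrete steps and noise. What is new is a construction that meets the criterion in almost every game, the blow-up of the natural gradient, and the sharp thresholds.

**Organization.** Section 2 sets up the games and the two flows. Section 3 studies the gradient near the stability boundary and treats low dimensions. Section 4 gives a sufficient condition for blow-up of each flow, and Section 5 shows that almost every game meets these conditions. Section 6 discusses the scope of the results.

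## 2. Preliminaries

The players control the system
$$z(k+1)=Az(k)+\sum_{i=1}^NB_iu_i(k),\qquad z(k)\in\mathbb R^m,$$
using policies $u_i=-K_iz\in\mathbb R^{d_i}$. Put $d=\sum_id_i$ and $B=[B_1,\dots,B_N]$, and stack the gains into $K\in\mathbb R^{d\times m}$. For a vector or matrix with $d$ rows, the subscript $i$ denotes player $i$'s block. Norms and inner products are Euclidean or Frobenius.

The closed loop is $\bar A=A-BK$. Let $\mathcal S$ be the open set of $K$ for which the spectral radius $\operatorname{sr}(\bar A)$ is less than one. With $\Sigma_0=\mathbb E[z(0)z(0)^T]$ and $W_i=Q_i+K_i^TR_iK_i$, define on $\mathcal S$
$$\Sigma_K=\sum_{k\ge0}\bar A^k\Sigma_0(\bar A^k)^T,\qquad P_i=\sum_{k\ge0}(\bar A^k)^TW_i\bar A^k .$$
Player $i$ has cost $f_i=\operatorname{tr}(W_i\Sigma_K)=\operatorname{tr}(P_i\Sigma_0)$.

**Assumption 1.** $Q_i$, $R_i$ and $\Sigma_0$ are positive definite, and $(A,B)$ is stabilizable.

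For a constant $c>0$ we then have
$$f_i(K)\ge c\max\Big\{\|K_i\|^2,\ \frac1{1-\operatorname{sr}(\bar A)^2}\Big\},\tag{1}$$
so $\sum_if_i$ has compact sublevel sets in $\mathcal S$. Player $i$'s gradient is
$$D_if_i=2(R_iK_i-B_i^TP_i\bar A)\Sigma_K .$$
Let $\omega(K)$ be the matrix with these blocks. Its zeros are exactly the stabilizing Nash equilibria (Mazumdar et al., 2019). For learning rates $\gamma_i>0$, the policy-gradient flow and the natural policy-gradient flow are
$$\dot K_i=-\gamma_iD_if_i,\tag{PG}$$
$$\dot K_i=-\tfrac12\gamma_i(D_if_i)\Sigma_K^{-1}=\gamma_i(B_i^TP_i\bar A-R_iK_i).\tag{NPG}$$

**Definition 1.** Fix $N$, $m$, the $d_i$ and the $\gamma_i$. A property holds for *almost every game* if it holds whenever $(A,B_i,Q_i,R_i)_{i\le N}$ lies outside the zero set of some nonzero polynomial.

Such a property holds on a dense open set, and with probability one under any distribution with a density. Replacing $(Q_i,R_i)$ by $(\gamma_iQ_i,\gamma_iR_i)$ absorbs the learning rates and preserves this notion. We therefore take $\gamma_i=1$.

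## 3. Analyzing the Landscape Near the Stability Boundary

Call $K^\circ\in\partial\mathcal S$ *simple* if all closed-loop eigenvalues on the unit circle are algebraically simple, and let $\Lambda$ be the set of these eigenvalues. For $\lambda\in\Lambda$, let $x_\lambda$ be an eigenvector and $\Pi_\lambda=x_\lambda w_\lambda^*$ the spectral projector. Define, at $K^\circ$,
$$G_\lambda=\operatorname{Re}(\lambda^{-1}\Pi_\lambda B)^T\in\mathbb R^{d\times m},\qquad c_{i\lambda}=x_\lambda^*W_ix_\lambda>0 .\tag{2}$$
The eigenvalue continues analytically near $K^\circ$, with $d\lambda=-\operatorname{tr}(\Pi_\lambda B\,dK)$. Hence $G_\lambda$ is the gradient at $K^\circ$ of the stability margin $s_\lambda(K)=-\log|\lambda(K)|$.

**Lemma 2.** *Let $K^\circ$ be simple. As $K\to K^\circ$ within $\mathcal S$,*
$$-D_if_i(K)=\sum_{\lambda\in\Lambda}q_\lambda(K)\big(c_{i\lambda}G_{\lambda,i}+o(1)\big),$$
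*where the scalars $q_\lambda(K)$ tend to $+\infty$ and do not depend on $i$ or on the cost matrices.*

*Proof.* Decompose $\bar A^k$ into the modes in $\Lambda$ and a remainder whose spectrum is strictly inside the unit disc. Distinct $\lambda,\lambda'\in\Lambda$ satisfy $\lambda\bar\lambda'\ne1$. Summing geometric series therefore gives
$$f_i(K)=\sum_{\lambda\in\Lambda}\frac{\operatorname{tr}(W_i\Pi_\lambda\Sigma_0\Pi_\lambda^*)(K)}{1-e^{-2s_\lambda(K)}}+\big(\text{a function analytic near }K^\circ\big).$$
The numerators are analytic. At $K^\circ$ they equal $c_{i\lambda}\sigma_\lambda$, where $\sigma_\lambda=w_\lambda^*\Sigma_0w_\lambda>0$. Differentiating gives the claim with $q_\lambda=\sigma_\lambda/(2s_\lambda^2)$. ∎

Thus every player tries to enlarge every margin, but the players weight the margins differently. In low dimensions this disagreement can be harmless.

**Proposition 3.**

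*(a) If $m=1$, every solution of (PG) or (NPG) stays in a compact subset of $\mathcal S$ and approaches the set of Nash equilibria.*

*(b) If $m=N=2$ and $d_1=d_2=1$, there is a nonempty open set of games in which every bounded solution of (PG) stays in a compact subset of $\mathcal S$.*

*Proof.* For $m=1$ we have $f_i=\Sigma_0W_i/(1-\bar A^2)$. So $D_if_i=f_iD_i\Phi$, where $\Phi=\sum_j\log W_j-\log(1-\bar A^2)$. This function has compact sublevel sets and strictly decreases along both flows except at zeros of $\omega$. LaSalle's principle gives (a). Part (b) is proved in Appendix A. ∎

Convergence in scalar two-player games was already known; see the references in Thömmes et al. (2026).

## 4. Sufficient Conditions for Finite-Time Blow-Up

### 4.1 Policy-gradient

The following condition says that the players' joint effort to enlarge any one margin reduces a fixed positive combination of all the margins.

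**Definition 4.** A simple $K^\circ\in\partial\mathcal S$ is a *trap* if there are numbers $y_\lambda>0$ such that $Z=\sum_\lambda y_\lambda G_\lambda$ satisfies
$$\sum_{i=1}^Nc_{i\lambda}\langle Z_i,G_{\lambda,i}\rangle<0\qquad\text{for every }\lambda\in\Lambda.\tag{3}$$

This depends neither on $\Sigma_0$ nor on the normalization of the eigenvectors.

**Theorem 5.** *Let $K^\circ$ be a trap. There are $r,\varepsilon>0$ such that the following hold for every initial policy in $\mathcal S$ at distance less than $\varepsilon$ from $K^\circ$.*

*(a) The solution of (PG) converges in finite time to a point of $\partial\mathcal S$, and every $f_i$ tends to infinity.*

*(b) Let $K^{j+1}=K^j-\gamma^{(j)}\omega(K^j)$ with arbitrary $\gamma^{(j)}\ge0$, where each step has length at most $r$. The iterates leave $\mathcal S$ no later than the step at which the sum of the step sizes, or of the step lengths, reaches one.*

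*Proof.* We derive two inequalities near $K^\circ$ and use them to bound the length of a trajectory.

**(i) Two inequalities.** Scale $y$ so that $\|Z\|=1$. By Lemma 2 and (3), both $\langle Z,\omega\rangle$ and $\|\omega\|$ lie between positive multiples of $\sum_\lambda q_\lambda$ near $K^\circ$. Also, $\sum_\lambda y_\lambda s_\lambda$ is positive on $\mathcal S$, vanishes at $K^\circ$, and has gradient $Z$ there. Hence there are $\kappa\in(0,\frac12]$ and $r>0$ such that, on $U=\{K\in\mathcal S:\|K-K^\circ\|<2r\}$,
$$\langle Z,\omega\rangle\ge2\kappa\|\omega\|\ge2\kappa,\qquad\langle Z,K-K^\circ\rangle\ge-\kappa\|K-K^\circ\|.\tag{4}$$
Choose $\varepsilon$ with $3\varepsilon/\kappa<\min\{r,1\}$.

**(ii) A length bound.** Suppose $K=K^\circ+E-\Omega$ lies in $U$, where $\|E\|\le\varepsilon$ and $\Omega$ is an integral, or a nonnegative combination, of values of $\omega$ on $U$. Let $\ell$ be the same integral or combination of $\|\omega\|$. By (4),
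$$-\kappa(\varepsilon+\ell)\le\langle Z,K-K^\circ\rangle\le\varepsilon-2\kappa\ell .$$
Therefore
$$\ell\le2\varepsilon/\kappa<1,\qquad\|K-K^\circ\|<r.\tag{5}$$

**(iii) Conclusion.** Apply (5) with $E=K(0)-K^\circ$. The flow stays within distance $r$ of $K^\circ$ as long as it exists. Its length is less than one and its speed is at least one. It therefore has a finite maximal time and a limit, which must lie in $\partial\mathcal S$. With (1), this proves (a).

For (b), suppose the iterates so far lie in $\mathcal S$ and within distance $r$ of $K^\circ$. The next one lies within distance $2r$. If it is stabilizing, it belongs to $U$, and (5) applies to it. The claim follows by induction, since $\|\omega\|\ge1$ on $U$. ∎

Persistent noise turns this local statement into a global one.

**Corollary 6.** *Suppose the game has a trap, and let $\sigma>0$. Let $dK=-\omega(K)\,dt+\sigma\,d\mathsf W$, where $\mathsf W$ is a standard Brownian motion, and let $t^*\le\infty$ be the lifetime of the solution in $\mathcal S$. From every initial policy, $\sum_if_i(K(t))\to\infty$ almost surely as $t\uparrow t^*$.*

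*Proof.* Take a small ball $U'$ with closure in $\mathcal S$, within distance $\varepsilon/2$ of $K^\circ$. The event $\sup_{t\le1}\|\sigma\mathsf W(t)\|\le\varepsilon/2$ has positive probability. On this event, a solution starting in $U'$ has $t^*<1$, by (5) with $E=K(0)-K^\circ+\sigma\mathsf W(t)$.

The set $\mathcal S$ is connected, because it is the image under $(X,L)\mapsto LX^{-1}$ of the convex set
$$\begin{bmatrix}X&AX-BL\\(AX-BL)^T&X\end{bmatrix}\succ0 .$$
Given a compact $C\subset\mathcal S$, choose a connected open set that contains $C\cup U'$ and has compact closure in $\mathcal S$. The drift is bounded there. By Girsanov's theorem, the probability of staying in this set and being in $U'$ at time one is bounded below, uniformly over initial policies in $C$. So $\mathbb P(t^*<2)\ge p_C>0$ on $C$.

By the strong Markov property, the probability of $j+1$ visits to $C$ at times at least two apart is at most $(1-p_C)^j$. On $\{t^*=\infty\}$, the solution therefore almost surely leaves $C$ for good. The same holds on $\{t^*<\infty\}$, since a solution with locally bounded drift cannot cross a fixed collar around $C$ infinitely often in finite time. Apply this to a sequence of sublevel sets of $\sum_if_i$. ∎

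**Example.** Let $m=2$, let the $R_i$ be arbitrary, and take
$$A=\begin{bmatrix}0&2\\ \frac12&0\end{bmatrix},\qquad B_{1},B_2=\begin{bmatrix}4\\ \pm1\end{bmatrix},\qquad Q_1,Q_2=\begin{bmatrix}5&\mp9\\ \mp9&20\end{bmatrix}.$$
At $K^\circ=0$ we have $\Lambda=\{\pm1\}$, $x_\lambda=(2,\lambda)^T$ and $G_{\lambda,i}=\frac12((A+\lambda I)B_i)^T$. With $y_\lambda=1$, both sums in (3) equal $9\cdot4-76<0$. Since $B$ is invertible, the same closed loop is a trap in all nearby games. By Proposition 3(b), the games of this size that have a trap form neither a null set nor a set of full measure.

### 4.2 Natural policy-gradient

The natural gradient fails by a different mechanism. The players apply large inputs whose effects on one state coordinate nearly cancel, and each keeps increasing its gain to offset the other.

Let $N=2$ and $m\ge2$. Write the $m\times m$ identity as $[J\ \ e]$, where $e$ is its last column. Put $\beta=B^Te$, and suppose $\beta_1,\beta_2\ne0$. Let $a$ be a unit vector orthogonal to $\beta$ in the plane spanned by $(\beta_1,0)$ and $(0,\beta_2)$. Then $a_1^T\beta_1=-a_2^T\beta_2\ne0$. Define
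$$\hat K^0=ae^T+\frac{\beta\,e^TAJJ^T}{\|\beta\|^2},\qquad[A_0\ \ b_0]=J^T(AJJ^T-B\hat K^0),$$
$$\hat W_i=JJ^TQ_iJJ^T+(\hat K_i^0)^TR_i\hat K_i^0,\qquad\hat W=\|\beta_1\|^2\hat W_1+\|\beta_2\|^2\hat W_2 .$$
Here $b_0=-J^TBa$ is a column. Each $\hat W_i$ is positive definite, because $\hat K_i^0e=a_i\ne0$.

Suppose $(A_0,b_0)$ is controllable. Consider the LQR problem $x^+=A_0x+b_0y$ whose stage cost is the quadratic form $\hat W$ in $(x,y)$. Let $y=Fx$ be its optimal policy and $P_*$ its value matrix. The matrix
$$\hat A_*=\begin{bmatrix}I\\F\end{bmatrix}[A_0\ \ b_0]$$
is stable, since it has the same nonzero eigenvalues as $A_0+b_0F$. Put
$$\Psi=\sum_{k\ge0}(\hat A_*^ke)^T\,\hat W_1\,\hat A_*^{k+1}e.\tag{6}$$

**Theorem 7.** *Suppose $\beta_1,\beta_2\neq0$, the pair $(A_0,b_0)$ is controllable, and $\Psi\ne0$. Then there is a nonempty open subset of $\mathcal S$ from which (NPG) sends $\|K_1\|,\|K_2\|,f_1$ and $f_2$ to infinity in finite time. Along these solutions $\operatorname{sr}(\bar A)$ stays bounded away from one.*

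*Proof.* We choose coordinates in which infinite gain corresponds to $\rho=0$, and show that $\rho$ reaches zero while the other coordinates stay in a small box.

**(i) Coordinates.** When $a^TKe\ne0$, define $\rho\ne0$ and $\eta\in\mathbb R^{m-1}$ by $a^TK=h^T/\rho$ and $h=e+J\eta$. In this proof $\beta$ denotes $B^Th$, which is the earlier vector when $\eta=0$. The vector $a$ stays fixed. Set
$$V=[J-e\eta^T\ \ \ \rho e],\qquad V^{-1}=\begin{bmatrix}J^T\\a^TK\end{bmatrix},\qquad\hat K=KV,\qquad\hat A=V^{-1}\bar AV .$$
For small $\eta$, let $L(\eta)$ be a smooth $(d-2)\times d$ matrix whose rows span the orthogonal complement of $(\beta_1,0)$ and $(0,\beta_2)$. Put $\theta=e^T\hat A$ and $Y=L\hat K$. If $d=2$, then $L$ and $Y$ are absent. We have
$$a^T\hat K=e^T,\quad\beta^T\hat K=h^TAV-\rho\theta,\quad L\hat K=Y,\quad\hat A=\begin{bmatrix}J^T(AV-B\hat K)\\ \theta\end{bmatrix}.$$
For small $\eta$ the matrix $[a\ \ \beta\ \ L^T]$ is invertible. These equations thus express $\hat K$ and $\hat A$ as smooth functions of $(\rho,\eta,Y,\theta)$, including at $\rho=0$. For $\rho\ne0$ they form a coordinate system, with $K=\hat KV^{-1}$.

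At the base point $(0,0,0,\theta_*)$, where $\theta_*=F[A_0\ \ b_0]$, we have $\hat K=\hat K^0$ and $\hat A=\hat A_*$. Work on a compact neighborhood of this point on which $\hat A$ is stable. All $O(\cdot)$ bounds below are uniform there. The matrix $\hat P_i=V^TP_iV$ solves
$$\hat P_i=\hat A^T\hat P_i\hat A+V^TQ_iV+\hat K_i^TR_i\hat K_i .$$
So it extends smoothly to $\rho=0$, as does the row vector $\pi_i=e^T\hat P_i\hat A$.

**(ii) The equations of motion.** The last row of $V^{-1}B_i$ is $\beta_i^T/\rho$, and its other rows are constant. Hence (NPG) gives
$$\dot K_iV=(V^{-1}B_i)^T\hat P_i\hat A-R_i\hat K_i=\rho^{-1}\beta_i\pi_i+O(1).$$
Put $\psi=a^T\dot KV$, which is $O(1/|\rho|)$. Differentiating the definitions gives
$$\psi=\rho^{-1}[\dot\eta^T\ \ -\dot\rho],\qquad\dot{\hat K}=\dot KV-\hat Ke\psi,\qquad\dot{\hat A}=-V^{-1}B\dot KV+e\psi\hat A-\hat Ae\psi .$$
Since $L$ annihilates the leading term of $\dot KV$, we obtain
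$$\begin{aligned}\dot\rho&=-\textstyle\sum_i(a_i^T\beta_i)\,\pi_ie+O(|\rho|),&\qquad\dot\eta&=O(1),\\ \rho^2\dot\theta&=-\textstyle\sum_i\|\beta_i\|^2\pi_i+O(|\rho|),&\dot Y&=-(Ye)\psi+O(1).\end{aligned}\tag{7}$$

**(iii) The variable $\theta$ is confined.** On the slice where $\rho,\eta,Y$ vanish, $\hat K=\hat K^0$ for every $\theta$. There $\sum_i\|\beta_i\|^2\pi_i=e^T\hat P\hat A$, where $\hat P=\hat A^T\hat P\hat A+\hat W$. At $\theta_*$, the Bellman equation gives
$$\hat P=\hat W+[A_0\ \ b_0]^TP_*[A_0\ \ b_0],$$
and the first-order condition for $F$ gives $e^T\hat P\hat A_*=0$. Differentiating the Lyapunov equation then shows that $\hat P$ has zero derivative in $\theta$ at $\theta_*$. So on the slice
$$\textstyle\sum_i\|\beta_i\|^2\pi_i=c_*(\theta-\theta_*)+O(\|\theta-\theta_*\|^2),\qquad c_*=e^T\hat P(\theta_*)e>0.\tag{8}$$

At the base point, $\pi_1e=\Psi$ and $\|\beta_1\|^2\pi_1+\|\beta_2\|^2\pi_2=0$. Therefore
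$$\Psi':=\textstyle\sum_i(a_i^T\beta_i)\pi_ie=a_1^T\beta_1\big(1+\|\beta_1\|^2/\|\beta_2\|^2\big)\Psi\ne0 .$$
Consider the box $\|\theta-\theta_*\|\le\delta$ and $|\rho|,\|\eta\|,\|Y\|\le\delta'$. Choose first $\delta$ and then $\delta'$ small. By (7) and (8), we have $|\dot\rho+\Psi'|\le|\Psi'|/2$ in the box, and $\dot\theta$ points strictly inward where $\|\theta-\theta_*\|=\delta$. We may also assume that $\|\hat K_ie\|\ge\|a_i\|/2$ in the box.

**(iv) Escape.** Start with $\|\theta-\theta_*\|<\delta$, with $\rho=\rho_0$ small and of the same sign as $\Psi'$, and with $\|\eta\|,\|Y\|<|\rho_0|$. These conditions define a nonempty open subset of $\mathcal S$. While the solution is in the box, $|\rho|$ decreases at rate at least $|\Psi'|/2$. So the elapsed time and the change in $\eta$ are $O(|\rho_0|)$.

Since $\psi e=-\dot\rho/\rho$, the last equation of (7) gives $\frac d{dt}(Ye/\rho)=O(1/|\rho|)$. Thus $Ye/\rho$ is $O(1+\log(\rho_0/\rho))$, and hence so is $\dot Y$. Integrating with respect to $|\rho|$ shows that $Y$ also changes by $O(|\rho_0|)$.

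For small $\rho_0$ the solution therefore stays in the box, and $\rho\to0$ in finite time. Finally, $K_ie=\hat K_ie/\rho$ diverges, so $f_i$ diverges by (1). The spectral claim holds because $\bar A$ is similar to $\hat A$. ∎

## 5. Generating Counterexamples in Almost Every Game

### 5.1 Policy-gradient

**Theorem 8.** *Let $N\ge2$, $m\ge3$ and $d_1,\dots,d_N\ge1$. Almost every LQ game has a trap. The conclusions of Theorem 5 and Corollary 6 therefore hold in almost every game, for every $\Sigma_0\succ0$.*

We construct a curve of boundary policies $K_T$ along which the gradients $G_\lambda$ nearly cancel. Their sum becomes so small, relative to its terms, that any generic disagreement between the players decides the sign in (3). That sign is reversed by $T\mapsto-T$, so one end of the curve consists of traps.

By Theorem 12 in Appendix B, a dense set of pairs $(A,B)$ falls under one of two cases:

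- **Case I:** $d<m$, and $(A,B)$ has a Brunovský form with $d$ chains whose lengths differ by at most one.
- **Case II:** $B$ has rank $m$.

Let $B^+$ be a left inverse of $B$ in Case I and a right inverse in Case II.

**Lemma 9.** *In either case there are an integer $n\ge2$, independent vectors $v_0,\dots,v_{\nu-1}\in\mathbb R^m$ with $\nu=\lfloor n/2\rfloor$, independent vectors $\alpha,\beta\in\mathbb R^d$, and simple points $K_T\in\partial\mathcal S$ for $T\ne0$, with the following properties. Write*
$$v(\zeta)=\sum_{k<\nu}\zeta^kv_k,\qquad u(\zeta)=B^+(A-\zeta I)v(\zeta),\qquad\xi_\lambda=\operatorname{Re}\big(\lambda v(\lambda)\big).$$

*(a) $\Lambda$ is the set of $n$-th roots of unity.*

*(b) For suitably scaled eigenvectors, as $|T|\to\infty$,*
$$c_{i\lambda}\to c_i(\lambda):=v(\lambda)^*Q_iv(\lambda)+u_i(\lambda)^*R_iu_i(\lambda).$$

*(c) Up to a nonzero real factor common to all $\lambda$,*
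$$G_\lambda=\frac Tn\,\beta\xi_\lambda^T+H_\lambda+o(1),\qquad\sum_\lambda H_\lambda=\alpha v_0^T+\beta w^T,$$
*where $H_\lambda$ and $w\in\mathbb R^m$ do not depend on $T$.*

*(d) If $\nu=1$, then $v_0$ and $Av_0$ lie in the range of $B$.*

*Proof.* We specify closed loops $\bar A_T$ attainable by feedback and put $K_T=B^+(A-\bar A_T)$. Then $K_Tx_\lambda=B^+(A-\lambda I)x_\lambda$. So (b) follows once we find eigenvectors $x_\lambda\to v(\lambda)$.

**Case I.** Use the bases $e_{j,k}$ and $g_j$ of Theorem 12, and let $g_j^\vee$ be the basis dual to the $g_j$. Since $2\le d<m$, we can number the chains so that $\nu_2\ge2$ and $\nu_2-1\le\nu_1\le\nu_2$. Put $n=\nu_1+\nu_2$, so that $\nu=\nu_1$.

Factor $\zeta^n-1=p_1p_2$ into real monic polynomials of degrees $\nu_1$ and $\nu_2$. This is possible because its real irreducible factors have degree at most two and include $\zeta-1$. For $j\ge3$ put $p_j=\zeta^{\nu_j}$. Let $\bar A_0$ act on chain $j$ as the companion matrix of $p_j$. This is attainable by feedback, and with $\phi_j(\zeta)=\sum_k\zeta^ke_{j,k}$ it satisfies
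$$(\zeta I-\bar A_0)\phi_j(\zeta)=p_j(\zeta)Bg_j.\tag{9}$$
Let $h^T$ be the coordinate functional of $e_{2,1}$. Then $h^T\phi_2(\zeta)=\zeta$, and $h^T\phi_j=0$ for $j\ne2$. Set
$$\bar A_T=\bar A_0+TBg_1h^T .$$
This matrix is block triangular with the same diagonal blocks as $\bar A_0$, which gives (a). Moving the roots of $p_1$ and $p_2$ slightly inward shows that $K_T\in\partial\mathcal S$. Take $v=\phi_1$, so that (d) holds. By (9),
$$x_\lambda=\phi_1(\lambda)+\frac{p_1(\lambda)}{T\lambda}\phi_2(\lambda)$$
is an eigenvector for $\lambda\in\Lambda$, which gives (b).

Since $h^T(\zeta I-\bar A_0)^{-1}Bg_1=0$, the resolvent identity yields
$$(\zeta I-\bar A_T)^{-1}B=\sum_j\frac{\phi_j(\zeta)}{p_j(\zeta)}(g_j^\vee)^T+T\,\frac{\zeta v(\zeta)}{\zeta^n-1}(g_2^\vee)^T .$$
The matrix $\lambda^{-1}\Pi_\lambda B$ is the residue at $\lambda$ of this expression divided by $\zeta$. The last term contributes $\frac Tn\lambda v(\lambda)(g_2^\vee)^T$. For $j=1,2$, the function $\phi_j/(\zeta p_j)$ is $O(|\zeta|^{-2})$ at infinity, so its residues on $\Lambda$ sum to $-e_{j,0}/p_j(0)$. The other terms have no poles on $\Lambda$. This proves (c) with
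$$\alpha=-g_1^\vee/p_1(0),\qquad\beta=g_2^\vee,\qquad w=-e_{2,0}/p_2(0).$$

**Case II.** Every closed loop is attainable. With the standard basis vectors $e_1,e_2,e_3$, set
$$\bar A_T=Te_1e_2^T+e_2(T^{-1}e_1+Te_3)^T .$$
This matrix has rank two and nonzero eigenvalues $\lambda=\pm1$, with
$$x_\lambda=e_1+\lambda e_2/T,\qquad w_\lambda=\tfrac12(e_1+\lambda Te_2+T^2e_3).$$
Scaling $\bar A_T$ down shows that $K_T\in\partial\mathcal S$. Take $n=2$, $v_0=e_1$, $\alpha=B^Te_2$ and $\beta=B^Te_3$. Then
$$T^{-1}G_\lambda=T^{-1}\lambda B^Tw_\lambda x_\lambda^T=\frac T2\beta(\lambda e_1)^T+\frac12(\alpha e_1^T+\beta e_2^T)+O(1/|T|),$$
and (a)–(d) follow. ∎

A single number now decides whether the curve contains traps. Define
$$\mu(\lambda)=\frac{\sum_ic_i(\lambda)\,\alpha_i^T\beta_i}{\sum_ic_i(\lambda)\,\|\beta_i\|^2},\qquad\Theta=\sum_{\lambda\in\Lambda}\mu(\lambda)\,v_0^T\xi_\lambda .$$

**Lemma 10.** *If $\Theta\ne0$, then $K_T$ is a trap whenever $|T|$ is large and $T\Theta<0$.*

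*Proof.* Call a real function on $\Lambda$ *even* if it is invariant under conjugation. The functions $\operatorname{Re}\lambda^k$, $0\le k\le\nu$, form an orthogonal basis of the even functions, and
$$\xi_\lambda=\sum_{k=1}^\nu(\operatorname{Re}\lambda^k)\,v_{k-1}.\tag{10}$$
So $\sum_\lambda\xi_\lambda=0$, and the $\xi_\lambda$ have the same span as the $v_k$. As $w'$ ranges over this span, $\lambda\mapsto w'^T\xi_\lambda$ ranges over all even functions with sum zero. Since $\mu$ is even, we can choose $w'=\sum_\lambda y'_\lambda\xi_\lambda$ such that
$$\mu(\lambda)\,v_0^T\xi_\lambda+(w+w')^T\xi_\lambda=\Theta/n\qquad\text{for all }\lambda\in\Lambda .$$

Take $y_\lambda=1+ny'_\lambda/T$, which is positive for large $|T|$. The common factor in Lemma 9(c) enters (3) squared, so we may ignore it. Then $Z=\alpha v_0^T+\beta(w+w')^T+o(1)$, and
$$\sum_ic_{i\lambda}\langle Z_i,G_{\lambda,i}\rangle=\frac Tn\Big(\frac\Theta n\sum_ic_i(\lambda)\|\beta_i\|^2+o(1)\Big).$$
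This is negative for every $\lambda$ when $|T|$ is large and $T\Theta<0$. ∎

*Proof of Theorem 8.* Having a trap is expressible by polynomial equations and inequalities with quantifiers over real variables. By Theorem 13, it suffices to show that games with a trap are dense. We perturb first the system and then the costs.

**(i) The system.** Start from $(A,B)$ in Case I or II. If $\nu=1$ and $Av_0=0$, add a small multiple of $v_0v_0^T$ to $A$. By Lemma 9(d), the closed loops $\bar A_T$ remain attainable. So when $\nu=1$ we may assume that $u(\zeta)=u'+\zeta u''$ with $u',u''\ne0$.

Next replace $B$ by $BS$ and $B^+$ by $S^{-1}B^+$, where $S$ is close to the identity. The same closed loops satisfy Lemma 9, with $(\alpha,\beta,u)$ replaced by $(S^T\alpha,S^T\beta,S^{-1}u)$. Consider
$$\Delta=(\alpha_1^T\beta_1)\|\beta\|^2-(\alpha^T\beta)\|\beta_1\|^2 .$$
Since $N\ge2$, this is a nonzero polynomial in $(\alpha,\beta)$. Since $\alpha$ and $\beta$ are independent, the pairs $(S^T\alpha,S^T\beta)$ fill an open set. A generic $S$ therefore gives $\Delta\ne0$. When $\nu=1$, it also makes the blocks $u_1'$ and $u_1''$ nonzero.

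**(ii) The costs.** With the system fixed, $\Theta$ is a rational function of the cost matrices. We show that it is not identically zero. Start at $R_i=0$ and $Q_i=Q$, where the $v_k$ are orthonormal for $Q$. There $c_i(\lambda)=\nu$ for all $i$ and $\lambda$, so $\Theta$ is defined near this point.

If $\nu\ge2$, vary $Q_1$ in a symmetric direction $M$ with $v_0^TMv_1=v_1^TMv_0=\frac12$ and all other $v_j^TMv_k$ equal to zero. If $\nu=1$, vary $R_1$ in a symmetric direction $M$ with $u_1'^TMu_1''=\frac12$. In both cases $c_1(\lambda)$ has derivative $b+\operatorname{Re}\lambda$ for a constant $b$, and the other $c_i$ do not change. By (10) and orthogonality, the derivative of $\Theta$ is
$$\frac{\Delta}{\nu\|\beta\|^4}\sum_\lambda(b+\operatorname{Re}\lambda)\,v_0^T\xi_\lambda=\frac{\Delta\,\|v_0\|^2}{\nu\|\beta\|^4}\sum_\lambda(\operatorname{Re}\lambda)^2\ne0 .$$
Hence $\Theta\ne0$ for a dense set of positive definite costs, and Lemma 10 provides a trap. ∎

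### 5.2 Natural policy-gradient

**Theorem 11.** *Let $N=2$, $m\ge2$ and $d_1,d_2\ge1$. Almost every LQ game satisfies the hypotheses of Theorem 7. Thus (NPG) blows up in finite time from a nonempty open set of stabilizing policies.*

*Proof.* The hypotheses are again expressible by quantified polynomial conditions, using the Riccati equation for $F$ and a Lyapunov equation for $\Psi$. So it suffices to prove density.

**(i) The system.** Perturb the last row of $B$ so that $\beta_1,\beta_2\ne0$. This row determines $a$ up to sign. Perturb the other rows so that $b_0\ne0$. Then perturb $A$ so that $e^TAJ\ne0$ and $(A_0,b_0)$ is controllable. The latter is possible because $A_0$ equals $J^TAJ$ plus a term that depends only on $B$ and the last row of $A$.

**(ii) A nondegeneracy condition.** Write $A_F=A_0+b_0F$. We arrange that $A_Fb_0\ne0$. For $m\ge3$ this follows from controllability.

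For $m=2$, suppose $A_F=0$. The first-order condition for $F$ then reads
$$\sum_i\|\beta_i\|^2\,a_i^TR_i\,\chi_i=0,\qquad\text{where }\chi=\hat K^0\begin{bmatrix}1\\-A_0/b_0\end{bmatrix}.$$
The vector $\chi$ depends only on $(A,B)$, and it is nonzero because $\beta^T\chi=e^TAJ$. Since $a_1,a_2\ne0$, this is a nontrivial linear equation in $(R_1,R_2)$. A small perturbation violates it, which forces $A_F\ne0$.

**(iii) The state costs.** For a small symmetric $M$, add $JMJ^T/\|\beta_1\|^2$ to $Q_1$ and subtract $JMJ^T/\|\beta_2\|^2$ from $Q_2$. This leaves $\hat W$ unchanged, and hence also $F$ and $\hat A_*$. We have $J^Te=0$, and $J^T\hat A_*^ke=A_F^{k-1}b_0$ for $k\ge1$. So (6) changes by $\operatorname{tr}(M\Xi)/(2\|\beta_1\|^2)$, where
$$\Xi=\sum_{k\ge0}A_F^k\big(A_Fb_0b_0^T+b_0b_0^TA_F^T\big)(A_F^k)^T .$$
The matrix $\Xi-A_F\Xi A_F^T$ is the symmetrized product of the nonzero vectors $A_Fb_0$ and $b_0$. Thus $\Xi\ne0$, and some arbitrarily small $M$ gives $\Psi\ne0$. ∎

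## 6. Discussion

The global guarantee that policy-gradient enjoys in LQR fails with probability one in a game with $m\ge3$ drawn from any density. For two players, passing to the natural gradient does not restore it. Proposition 3 shows that neither theorem extends to a smaller state dimension. The example in Section 4.1 adds that, for two players with scalar inputs, $m=2$ is the only dimension in which traps are neither absent nor generic. This is the dimension sampled by Mazumdar et al. (2019).

The failure proved here is global, and we do not claim that the equilibria are saddles. In fact, the open set of initial policies cannot be replaced by almost every initial policy. If $A=0$ and all $Q_i$ equal $Q$, then $K=0$ is an equilibrium at which $\omega$ has the positive definite derivative
$$E\mapsto2\big(\operatorname{diag}(R_i)+B^TQB\big)E\,\Sigma_0 .$$
All nearby games therefore have an equilibrium that is locally attracting for both flows. Corollary 6 shows that persistent noise removes this protection for (PG).

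Several limits remain. Our initial policies have large gains, and we give no lower bound on the size of their basins and no bound on the time to divergence under noise. Theorem 5(b) requires steps of bounded length, as produced by gradient clipping. Theorem 11 concerns the flow with two players. We leave open its extension to more players and to the quasi-Newton method.

## Appendix A. Proofs of Auxiliary Results

*Proof of Proposition 3(b).* Take $A$ near $0$, $B$ and the $Q_i$ near $I$, and the $R_i>0$ near $0$. Let $\Phi=\operatorname{tr}\Sigma_K$, which tends to infinity at $\partial\mathcal S$. We show that $\dot\Phi<0$ in $\mathcal S$ near each $K^\circ\in\partial\mathcal S$. By compactness, within any bounded set we then have $\dot\Phi<0$ above some level of $\Phi$, which proves the claim.

We need two facts. First, as $K\to K^\circ$,
$$\Phi=o(\|D\Phi\|).\tag{11}$$
Indeed, since $B$ is invertible, we may differentiate along the scaling of $\bar A$. The derivative is $\sum_k2k\operatorname{tr}(\bar A^k\Sigma_0(\bar A^k)^T)$, which is at least $2k_0(\Phi-O(1))$ for each fixed $k_0$.

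Second, for a stable $2\times2$ matrix $\bar A$, put
$$\delta=\det\bar A,\qquad\varrho=\frac{\operatorname{tr}\bar A}{1+\delta},\qquad X=\bar A-\delta\varrho I .$$
Then $|\delta|,|\varrho|<1$. The map $P(W)=\sum_k(\bar A^k)^TW\bar A^k$ satisfies
$$(1-\delta^2)(1-\varrho^2)\,P(W)=(1-\varrho^2)W+X^TWX.\tag{12}$$
To see this, write $\bar A^k=t_k\bar A-\delta t_{k-1}I$ for $k\ge1$, where $t_0=0$, $t_1=1$ and $t_{k+1}=(\operatorname{tr}\bar A)t_k-\delta t_{k-1}$. Then substitute the Yule–Walker identities
$$\sum_kt_k^2=\frac1{(1-\delta^2)(1-\varrho^2)},\qquad\sum_kt_kt_{k-1}=\varrho\sum_kt_k^2 .$$

There are three cases, according to the closed loop at $K^\circ$.

**(i) $\|\bar A\|\le5$.** The matrix $Y=X/\sqrt{1-\varrho^2}$ has determinant $\delta$. Its singular values therefore satisfy $\sigma_j\sigma_k\le1+\sigma_k^2$ for all $j,k$. By (12) and the singular value decomposition of $Y$, every $M$ satisfies
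$$\|P(M)P(I)^{-1}\|=\|(M+Y^TMY)(I+Y^TY)^{-1}\|\le2\|M\| .$$
Now $D\Phi=-2B^TP(I)\bar A\Sigma_K$, and
$$D_if_i-D_i\Phi=2R_iK_i\Sigma_K-2B_i^TP(W_i-I)\bar A\Sigma_K .$$
The first term is $o(\|D\Phi\|)$ by (11). The second is at most $C\|W_i-I\|\,\|D\Phi\|$ for an absolute constant $C$. By our choice of games, $\|W_i-I\|$ is uniformly small on $\{\|\bar A\|\le6\}$. So $\|\omega-D\Phi\|<\|D\Phi\|$ near $K^\circ$, and $\dot\Phi<0$.

**(ii) $\|\bar A\|>5$ and $\delta\ne-1$.** Here $\varrho$ and $X$ are smooth near $K^\circ$, and $X\ne0$. By (12), $f_i/\Phi$ extends to a smooth positive function near $K^\circ$. Hence $D_if_i=(f_i/\Phi)D_i\Phi+O(\Phi)$, and (11) gives $\dot\Phi<0$.

**(iii) $\|\bar A\|>5$ and $\delta=-1$.** The eigenvalues are $\pm1$, and $G_{\lambda,i}=\frac12((\bar A+\lambda I)B_i)^T$. Take unit eigenvectors. Since $Kx_\lambda=B^{-1}(A-\lambda I)x_\lambda$ is bounded independently of $K^\circ$, our choice of games ensures that $\frac12\le c_{i\lambda}\le2$. Lemma 2 also applies to $\Phi$, with all weights equal to one. It gives
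$$\dot\Phi=-\sum_{\lambda,\lambda'}q_\lambda q_{\lambda'}\Big(\sum_ic_{i\lambda}\langle G_{\lambda,i},G_{\lambda',i}\rangle+o(1)\Big).$$
The inner sum is positive when $\lambda=\lambda'$. When $\lambda\ne\lambda'$, it equals
$$\tfrac14\sum_ic_{i\lambda}\big(\|\bar AB_i\|^2-\|B_i\|^2\big)\ge\tfrac18\|\bar AB\|^2-\tfrac12\|B\|^2,$$
which is positive for $B$ near $I$. So $\dot\Phi<0$ in this case too. ∎

## Appendix B. Additional Mathematical Background

**Theorem 12** (Brunovský, 1970; Wonham, 1985, Chapter 5). *Let $(A,B)$ be controllable with $\operatorname{rank}B=d$. There are positive integers $\nu_1,\dots,\nu_d$ with sum $m$, a basis $(e_{j,k})_{1\le j\le d,\ 0\le k<\nu_j}$ of $\mathbb R^m$, a basis $(g_j)$ of $\mathbb R^d$, and a gain $K'$ such that*
$$(A-BK')e_{j,k}=e_{j,k-1},\qquad Bg_j=e_{j,\nu_j-1},$$
*where $e_{j,-1}=0$. For $d\le m$, a dense open set of pairs satisfies the hypothesis and has chain lengths $\nu_j$ that differ by at most one.*

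**Theorem 13** (Tarski–Seidenberg; Bochnak et al., 1998, Chapter 2). *A subset of a real vector space defined by a first-order formula in polynomial equations and inequalities is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.*
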